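# Tight error estimation for degenerate convex analytic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a program with convex real analytic objective and constraints, we compute the distance $e$ from a point near a solution to the solution set, with error $O(e^2)$. No constraint qualification, second-order condition, or uniqueness is assumed, and multipliers need not exist. The number of directional derivatives used is independent of $e$, and is polynomial in the dimensions and in a flatness order, which for nonlinear polynomial data is at most the degree. Iterating the computation gives local quadratic convergence. We also prove two lower bounds for Borel measurable procedures. No fixed number of evaluations of fixed order estimates the error within constant factors for all convex polynomials in two variables. Without convexity, the number of evaluations cannot be polynomial in the dimension and the degree.

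**Key words.** error estimation – degenerate optimization – convex programming – merit functions – stability analysis – quadratic convergence

## 1. Introduction

Suppose that an algorithm has produced a point $z$ near a solution $z_*$ of the problem

$$\text{minimize}\quad g_0(z)\quad\text{subject to}\quad g_i(z)\le 0,\ \ 1\le i\le l,\quad z\in\Omega, \tag{1}$$

where $\Omega\subset\mathbf R^n$ is open and convex. We wish to know how far $z$ is from the solution set $S$. An estimate $E(z)$ is *tight* at $z_*$ if it lies between two positive multiples of $\operatorname{dist}(z,S)$ for all $z$ near $z_*$. Hager and Gowda [6] proved that the residual in the first-order conditions is a tight measure of the error in a solution/multiplier pair, provided the second-order sufficient condition holds. They need no constraint qualification. We ask what can be done when the second-order condition, and even the existence of multipliers, is given up.

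Residuals no longer suffice. For an even integer $p$, consider

$$\text{minimize}\quad -z_1\quad\text{subject to}\quad z_i^p\le z_{i+1}\ \ (1\le i<n),\quad z_n^p\le 0. \tag{2}$$

The only feasible point is $0$, and there is no multiplier. The point $(t,t^p,\dots,t^{p^{n-1}})$ has error about $t$, while it violates the constraints by only $t^{p^n}$.

Our main result (Theorem 2) applies whenever the $g_i$ are convex and real analytic. For $z$ near $z_*$, we construct a point $\hat z$ such that

$$\|z-\hat z\|=\operatorname{dist}(z,S)+O(\operatorname{dist}(z,S)^2),\qquad \operatorname{dist}(\hat z,S)=O(\operatorname{dist}(z,S)^2).$$

Thus the estimate is not only tight: its ratio to the true error tends to one. The work is polynomial in $n$, $l$, and a flatness order $p$, when counted in directional derivatives, singular value decompositions, and linear and quadratic programs. Theorem 3 shows that the dependence on $p$ cannot be removed. In particular, no Borel function of the derivatives of fixed order at $z$ is a tight merit function for all convex polynomials. Theorem 4 shows that the polynomial bound fails without convexity.

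The estimates are local, with constants and neighborhoods that depend on the problem and that we do not compute. They do not include the nonconvex case of [6].

In related work, Izmailov and Solodov [10] show that the bound of [6] holds exactly at noncritical multipliers. Regularized Newton methods converge quadratically for singular convex problems when a Lipschitz error bound is assumed [13]. Without such assumptions, one-sided Hölder bounds are known for analytic systems [14], convex quadratic systems [18], and convex polynomial systems [21]. The exponent in [21] is $p^{-\min(l,n)}$ for degree $p$, which is attained by the constraints in (2). For semidefinite programs, Sremac, Woerdeman, and Wolkowicz [17] obtain lower bounds for the error along central paths. Deflation [7, 12] restores quadratic convergence at singular zeros of polynomial systems. However, each stage can double the number of unknowns, and for nonisolated solutions it locates a stratum of the solution set, whose distance from $z$ may greatly exceed the error. We know of no earlier two-sided estimate that covers all convex analytic programs with polynomial work.

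Our approach is to restrict the problem to successively smaller affine sets containing $S$. With exact information, this is the reduction of Abrams and Kerzner [1] and of Borwein and Wolkowicz [3], refined by the flag of flat directions that Schulz [16] attaches to a convex function. We identify constraints by linear programs as in Wright [20], ranks by singular values as in [9], and we use the logarithmic threshold of Facchinei, Fischer, and Kanzow [4]. The difficulty is that a subspace computed at $z$ is tilted by an angle comparable to the error we are trying to measure. We overcome it by observing that the flat directions of a convex function do not bend. As a result, each subspace can be recomputed to second order, and no order of accuracy is lost from one stage to the next.

## 2. Flat directions and implicit equalities

Except in Section 4, the $g_i$ are convex and real analytic on $\Omega$, and $z_*\in S$. An affine equation is written as two inequalities. We fix $h>0$ such that $\Omega$ contains the closed ball with center $z_*$ and radius $2h$; if $\Omega=\mathbf R^n$, take $h=1$. In the analysis we assume $g_0(z_*)=0$. The computations never use the optimal value.

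Gradients are row vectors, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $D^jg(x)[w^{j-1},v]$ for the $j$th derivative applied to $j-1$ copies of $w$ and one of $v$. Such directional derivatives can be computed without forming derivative tensors [5].

The *flatness order* is the least $p\ge2$ with the following property: for every $i$ and $v$, if $D^jg_i(z_*)[v^j]=0$ for $2\le j\le p$, then this holds for all $j\ge2$. It is finite by Hilbert's basis theorem. For polynomial data of degree $d\ge 2$, it is at most $d$.

The second identity in the next lemma says that flat directions do not bend.

**Lemma 1.** *Let $q$ be convex and smooth near the origin of a Euclidean space $V$. Suppose that $m\ge2$ and $D^jq(0)=0$ for $0\le j<m$, and set $\Phi(w)=D^mq(0)[w^m]$. Then $\Phi\ge0$, so $m$ is even unless $\Phi\equiv0$. If $m$ is even, the zero set $W$ of $\Phi$ is a subspace, $\Phi$ is invariant under translation by $W$, and*

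$$D^mq(0)[w^{m-1},v]=0,\qquad D^{m+1}q(0)[w^{m-1},v,v']=0 \tag{3}$$

*for all $w\in V$ and $v,v'\in W$.*

*Proof.* Since $\Phi(w)=m!\lim_{t\downarrow0}t^{-m}q(tw)$, the form $\Phi$ is convex and nonnegative. Its zero set is convex and closed under multiplication by real scalars, so it is a subspace. A finite convex function that is constant on a line is constant on every parallel line. Hence $\Phi(w+v)=\Phi(w)$ for $v\in W$. By differentiation and polarization, $D^mq(0)$ vanishes whenever one argument lies in $W$. Consequently, for $v\in W$,

$$0\le D^2q(tw)[v,v]=\frac{t^{m-1}}{(m-1)!}D^{m+1}q(0)[w^{m-1},v,v]+O(|t|^m).$$

Since $m-1$ is odd and $t$ can have either sign, the coefficient of $t^{m-1}$ is zero. Polarization in $v$ completes the proof. □

The identity fails for the nonconvex function $(y-x^2)^2+x^{10}$, whose valley is curved.

Now let $V$ be a subspace with $S\subset z_*+V$, and consider the linear system

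$$g_i(z_*)+\nabla g_i(z_*)v\le0,\quad 0\le i\le l,\qquad v\in V. \tag{4}$$

Let $J(V)$ be the set of indices for which equality holds at every solution of (4). For $i\in J(V)$, define $q_i(x)=g_i(x)-\nabla g_i(z_*)(x-z_*)$. Since $v=0$ solves (4), we have $g_i(z_*)=0$ for these indices, and hence $q_i\ge0$.

**Lemma 2.** *Let $J=J(V)$.*

*(a) System (4) has a solution $v_0$, with $\|v_0\|_\infty\le1$, that is strict for every $i\notin J$. There are numbers $\lambda_i>0$, $i\in J$, such that $\sum_{i\in J}\lambda_i\nabla g_i(z_*)$ vanishes on $V$.*

*(b) If $i\in J$ and $\bar z\in S$, then $g_i$ and $q_i$ vanish on the segment $[z_*,\bar z]$, and $\nabla g_i(\bar z)=\nabla g_i(z_*)$. If also $\|\bar z-z_*\|\le h$, then in each direction $q_i$ vanishes to the same order at $\bar z$ as at $z_*$.*

*(c) Suppose that every $g_i$, $i\in J$, vanishes on $(z_*+V)\cap\Omega$. Then $0\in J$, and $S$ consists of the points of $(z_*+V)\cap\Omega$ where $g_i\le0$ for all $i\notin J$. These inequalities are all strict at some point $z_s\in S$.*

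*Proof.* For (a), average solutions that are strict for the individual indices outside $J$, and scale the average toward $0$. If $v\in V$ and $\nabla g_i(z_*)v\le0$ for all $i\in J$, then $v_0+tv$ solves (4) for small $t>0$. Hence $\nabla g_i(z_*)v=0$ for all $i\in J$, and Stiemke's theorem of the alternative gives $\lambda$.

For (b), convexity shows that $\bar z-z_*$ solves (4). Thus

$$0=\nabla g_i(z_*)(\bar z-z_*)\le g_i(\bar z)\le0.$$

It follows that $q_i$ and $g_i$ vanish on the segment. Since $\bar z$ minimizes $q_i$, we have $\nabla q_i(\bar z)=0$. If $\|\bar z-z_*\|\le h$, then by analyticity $q_i$ also vanishes at $2\bar z-z_*$ and $2z_*-\bar z$. For small $t$, convexity gives

$$0\le q_i(\bar z+tv)\le\tfrac12q_i(z_*+2tv),$$

and the same holds with $\bar z$ and $z_*$ interchanged. This proves (b).

For (c), take $z_s=z_*+tv_0$ with $t>0$ small. This point is feasible, and $g_i(z_s)<0$ for $i\notin J$. Optimality of $z_*$ forces $0\in J$, and the description of $S$ follows. □

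## 3. Error estimates

We first describe a procedure that uses a tolerance $\tau\ge0$. For a matrix $B$, let $B^\dagger$ be the pseudoinverse formed after all singular values that are at most $\tau$ have been replaced by zero. Then $\Pi(B)=I-B^\dagger B$ is the orthogonal projector onto the numerical null space.

Given $z$, set $x=z$ and $P=I$, and repeat the following steps.

**Step 1.** Set $c_0=0$ and $c_i=g_i(x)$ for $i\ge1$. Let $J$ be the set of $j\in\{0,\dots,l\}$ for which the following linear program has value at least $-\tau$:

$$\text{minimize}\ \ c_j+\nabla g_j(x)Pv\quad\text{subject to}\quad \|v\|_\infty\le1,\ \ c_i+\nabla g_i(x)Pv\le\tau^2\ \ (0\le i\le l).$$

**Step 2.** If $|g_i(x\pm hw)-g_i(x)|\le\tau$ for every $i\in J$ and every column $w$ of $P$, then stop. Return the point $\hat z$ closest to $z$ in the polyhedron

$$\{y:\ (I-P)(y-x)=0,\ \ g_i(z)+\nabla g_i(z)(y-z)\le0\ \text{ for } i\notin J\}. \tag{5}$$

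**Step 3.** Let $A(y)$ have the rows $\nabla g_i(y)P$, $i\in J$. If $\|A(x)\|\le\tau$, go to Step 4. Otherwise, let $H(d)$ have the rows $d^{\mathsf T}P\nabla^2g_i(x)P$, $i\in J$. Set $Y=\Pi(A(x)^{\mathsf T})$ and $Z=\Pi(A(x))$, and define the affine map

$$R(d)=\Big(\big(g_i(x)+\nabla g_i(x)Pd\big)_{i\in J\setminus\{0\}},\ \ Y\big(A(x)+H(d)\big)Z\Big).$$

Let $K(y)$ be obtained by stacking $A(y)$ and the matrices $P\nabla^2g_i(y)P$, $i\in J$. Go to Step 5.

**Step 4.** Set $G=\sum_{i\in J}g_i$. Find the least $m\ge2$ such that $|D^mG(x)[w^m]|>\tau$ for some column $w$ of $P$. Starting from $Q=P$, select directions as follows. Choose a column $w$ of $Q$ that maximizes $|D^mG(x)[w^m]|$. If the maximum is at most $\tau$, the selection ends. Otherwise, record $w$, let $a$ be the projection by $Q$ of the vector $D^mG(x)[w^{m-1},\cdot\,]$, replace $Q$ by $Q-aa^{\mathsf T}/\|a\|^2$, and repeat. If $w_1,\dots,w_s$ are the recorded directions, let $K(y)$ have the rows $D^mG(y)[w_k^{m-1},P\,\cdot\,]$, and define

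$$R(d)=\big(D^{m-1}G(x)[w_k^{m-1}]\big)_{1\le k\le s}+K(x)d.$$

**Step 5.** Replace $x$ and $P$ by

$$x^+=x-(\nabla R)^\dagger R(0),\qquad P^+=\Pi\begin{pmatrix}K(x^+)\\ I-P\end{pmatrix}.$$

In the following theorem, the data may be inexact. The arithmetic is exact.

**Theorem 1.** *Suppose that the $g_i$ are convex and real analytic on $\Omega$, and that $z_*$ solves (1) with flatness order $p$. Then there exist a neighborhood $\mathcal N$ of $z_*$ and constants $\tau_0,\beta>0$ with the following property. Suppose that $z\in\mathcal N$, that each function value and directional derivative is obtained with error at most $\delta$, and that*

$$\operatorname{dist}(z,S)+\delta\le\tau^3,\qquad \tau\le\tau_0.$$

*Then the procedure stops after at most $n+1$ passes, uses derivatives of order at most $p$, and gives*

$$\big|\,\|z-\hat z\|-\operatorname{dist}(z,S)\big|+\operatorname{dist}(\hat z,S)\le\beta\big(\operatorname{dist}(z,S)^2+\delta\big). \tag{6}$$

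*Proof.* Let $\bar z$ be the point of $S$ closest to $z$, and set

$$e=\|z-\bar z\|,\qquad\epsilon=e+\delta,\qquad\eta=e^2+\delta.$$

All implied constants below are uniform when $\mathcal N$ and $\tau_0$ are small. We have $\epsilon^2=O(\eta)$ and $\eta=O(\epsilon)$. Since $\epsilon\le\tau^3$, each quantity of size $O(\epsilon)$ that occurs is at most $\tau^2$.

Call a matrix $\bar B$, which may depend on $z$, *regular* if it is uniformly bounded and its nonzero singular values are uniformly bounded away from zero. By Weyl's inequality and the Lipschitz continuity of the pseudoinverse at constant rank [19],

$$\bar B\text{ regular},\ \ B=\bar B+O(\epsilon)\quad\Longrightarrow\quad \operatorname{rank}B^\dagger=\operatorname{rank}\bar B,\ \ B^\dagger=\bar B^\dagger+O(\epsilon). \tag{7}$$

We prove by induction that each pass has an associated subspace $V$, depending only on the problem and $z_*$, such that $S\subset z_*+V$ and

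$$x-\bar z=O(\epsilon),\qquad (I-P_V)(x-\bar z)=O(\eta),\qquad P-P_V=O(\eta). \tag{8}$$

Here $P_V$ is the orthogonal projector onto $V$. Initially $V=\mathbf R^n$. Assume (8), and observe that $\bar d=\bar z-x$ satisfies $P\bar d=\bar d+O(\eta)$.

*Step 1 gives $J=J(V)$.* Set $\ell_i(v)=c_i+\nabla g_i(x)Pv$. For $i\in J(V)$ and bounded $v$, Lemma 2(b) gives

$$\ell_i(v)=\nabla g_i(z_*)P_Vv+O(\epsilon).$$

Thus $\ell_i(v_0)=O(\epsilon)$ for $i\in J(V)$. For the other indices, $\ell_i(v_0)$ is negative and bounded away from zero. Hence $v_0$ is feasible in the linear programs, and the indices outside $J(V)$ are rejected. For any feasible $v$, Lemma 2(a) gives $\sum_{i\in J(V)}\lambda_i\ell_i(v)=O(\epsilon)$. Since each $\ell_i(v)\le\tau^2$, we have $\ell_j(v)\ge-O(\tau^2)\ge-\tau$ for $j\in J(V)$.

*Step 2 stops exactly in the case of Lemma 2(c).* In that case, the tested differences are $O(\epsilon)$. Conversely, suppose that $g_i(z_*\pm hw)=0$ for every column $w$ of $P_V$. Then $g_i\le0$ on the convex hull of these points, with equality at the relative interior point $z_*$. So $g_i$ vanishes on this hull, and by analyticity on $(z_*+V)\cap\Omega$. Therefore, outside the case of Lemma 2(c), some tested difference is bounded away from zero.

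Suppose that the procedure does not stop. We show that there is a proper subspace $W$ of $V$, depending only on the problem and $z_*$, such that $S\subset z_*+W$ and the following hold:

- (i) $\nabla R$, and $K(y)$ for $y=\bar z+O(\epsilon)$, are within $O(\epsilon)$ of regular matrices with null space $W\oplus V^\perp$.
- (ii) $R(\bar d)=O(\eta)$.
- (iii) $K(y)P_W=O(\eta)$ whenever $y=\bar z+v+O(\eta)$ with $v\in W$ and $v=O(\epsilon)$.

Let $\bar A$ have the rows $\nabla g_i(z_*)P_V$, $i\in J$. Since $A(x)=\bar A+O(\epsilon)$, Step 4 is entered exactly when $\bar A=0$.

*The case $\bar A\ne0$.* Define

$$W=\{v\in V:\ \nabla g_i(\bar z)v=0\ \text{ and }\ v^{\mathsf T}\nabla^2g_i(\bar z)v=0\ \text{ for all } i\in J\}.$$

This is a proper subspace of $V$. By Lemma 2(b), it is independent of $\bar z$ and contains $S-z_*$.

Let a bar denote an object formed from exact derivatives at $\bar z$, with $P_V$ in place of $P$. By (7), $Y=\bar Y+O(\epsilon)$ and $Z=\bar Z+O(\epsilon)$, so $\nabla R=\nabla\bar R+O(\epsilon)$. Since the Hessians are positive semidefinite, $W\oplus V^\perp$ is the null space of $\bar K$ and is contained in that of $\nabla\bar R$.

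Conversely, suppose that $\nabla\bar R\,d=0$, and put $v=P_Vd$. Then $\nabla g_i(\bar z)v=0$ for $i\in J\setminus\{0\}$, and by Lemma 2(a), for all $i\in J$. Hence $\bar Zv=v$. Since also $\bar Y\lambda=\lambda$,

$$0=\lambda^{\mathsf T}\bar Y\bar H(d)\bar Zv=\sum_{i\in J}\lambda_i\,v^{\mathsf T}\nabla^2g_i(\bar z)v.$$

Each term is nonnegative, so $v\in W$. The matrices $\bar K$ and $\nabla\bar R$ are continuous in $\bar z$ and have constant rank. They are therefore regular, and (i) holds.

By Taylor's theorem, the first block of $R(\bar d)$ is $O(\eta)$, and $A(x)+H(\bar d)=\bar A+O(\eta)$. Since $\bar Y\bar A=0$ and $\bar A\bar Z=0$,

$$Y\bar AZ=(Y-\bar Y)\bar A(Z-\bar Z)=O(\epsilon^2).$$

This proves (ii). For (iii), take a unit vector $v'\in W$. Up to $O(\eta)$, the entries of $K(y)v'$ have the form

$$\nabla g_i(\bar z)v'+D^2g_i(\bar z)[v,v']\qquad\text{or}\qquad D^2g_i(\bar z)[w,v']+D^3g_i(\bar z)[w,v,v'],$$

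with $w\in V$. These vanish by the definition of $W$ and by Lemma 1, applied with $m=2$ to $q_i(\bar z+\cdot)$.

*The case $\bar A=0$.* On $(z_*+V)\cap\Omega$, we have $g_i=q_i\ge0$ for $i\in J$, and these functions are not all zero. Let $m$ be the order to which the restriction of $G$ vanishes at $z_*$. Then $2\le m\le p$. By Lemma 2(b), the order at $\bar z$ is also $m$, and the zero set $W$ of

$$\Phi(w)=D^mG(\bar z)[w^m],\qquad w\in V,$$

is independent of $\bar z$ and contains $S-z_*$. By Lemma 1, $W$ is a proper subspace of $V$. By translation invariance and continuity in $\bar z$, there is a uniform $\kappa>0$ such that

$$\Phi(w)\ge\kappa\operatorname{dist}(w,W)^m\quad\text{for all } w\in V. \tag{9}$$

The tests in Step 4 at orders below $m$ give $O(\epsilon)$. To analyze order $m$, follow the selection with exact data at $\bar z$, starting from $\bar Q=P_V$ and using the same column indices. Inductively, $W\subset\operatorname{range}\bar Q\subset V$ and $Q=\bar Q+O(\epsilon)$.

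If $\bar Q=P_W$, all tested values are $O(\epsilon)$ and the selection ends. Otherwise, the projector $\bar Q-P_W$ has a column of norm at least $n^{-1/2}$. By (9), the largest tested value is then bounded away from zero. In particular, $m$ is identified correctly. For the chosen column $\bar w$, the number $\bar a^{\mathsf T}\bar w=\Phi(\bar w)$ is bounded away from zero, while $\bar a\perp W$ by (3). Hence the update lowers the rank by one and preserves the inductive hypothesis.

It follows that $s=\dim V-\dim W$. The square matrix $\bar K(\bar w_1,\dots,\bar w_s)$ is bounded and triangular, and its diagonal is bounded away from zero. Thus $\bar K$ is regular and has rank $s$. By (3), its null space is $W\oplus V^\perp$, which proves (i).

Each $w_k$ lies in the range of $P$, so $u_k=P_Vw_k$ satisfies $u_k=w_k+O(\eta)$. Taylor's theorem gives

$$R(\bar d)_k=D^{m-1}G(\bar z)[u_k^{m-1}]+O(\eta)=O(\eta).$$

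For $y$ as in (iii) and a unit vector $v'\in W$, it gives

$$(K(y)v')_k=D^mG(\bar z)[u_k^{m-1},v']+D^{m+1}G(\bar z)[u_k^{m-1},v,v']+O(\eta)=O(\eta)$$

by (3). This proves (ii) and (iii).

*Step 5 preserves (8).* By (i), (ii), and (7),

$$x^+-x=(\nabla R)^\dagger\big(\nabla R\,\bar d-R(\bar d)\big)=(P_V-P_W)\bar d+O(\eta).$$

Hence $x^+=\bar z-P_W\bar d+O(\eta)$, which gives the first two relations in (8) for $W$. Let $B$ be the stacked matrix in Step 5. It is within $O(\epsilon)$ of a regular matrix with null space $W$, so $P^+$ and $P_W$ have equal rank. Therefore, by (iii) and (8),

$$\|P^+-P_W\|=\|(I-P^+)P_W\|=\|B^\dagger BP_W\|=O(\eta).$$

The induction is complete. Since the dimension decreases, there are at most $n+1$ passes.

*The final projection.* At the last pass, Lemma 2(c) applies. By (8), the affine sets $z_*+V$ and $x+\operatorname{range}P$ are within $O(\eta)$ of each other on bounded sets. Project $(1-t)\bar z+tz_s$ onto $x+\operatorname{range}P$. The linearization of a convex function lies below the function, and the inequalities are strict at $z_s$. Hence this projection belongs to (5) for some $t=O(\eta)$, and

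$$\|z-\hat z\|\le e+O(\eta).$$

Next, let $y$ be the projection of $\hat z$ onto $z_*+V$. Then $y=\hat z+O(\eta)$, and for $i\notin J$,

$$g_i(y)\le O(\|\hat z-z\|^2+\eta)=O(\eta).$$

By convexity, $(1-t)y+tz_s\in S$ for some $t=O(\eta)$. Thus $\operatorname{dist}(\hat z,S)=O(\eta)$, and consequently $e\le\|z-\hat z\|+O(\eta)$. This proves (6). □

The right side of (6) is linear in $\delta$. By contrast, changing the last constraint of (2) by $\delta$ either makes the problem infeasible or moves its solution by about $\delta^{1/p^n}$.

When the data are exact, the tolerance can be chosen automatically. Define $\theta(\rho)=-1/\log\rho$ for $0<\rho<1$, and $\theta(0)=0$. Set

$$\rho_1(z)=\max\{0,g_1(z),\dots,g_l(z)\}.$$

First run the procedure with $g_0$ replaced by $0$ and with $\tau=\theta(\rho_1(z))$. Omit the final projection, and let $P_1$ and $J_1$ be the last projector and index set. With the true objective restored, let $\mathcal I=\{0\}\cup\{i:i\notin J_1\}$, and define

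$$\sigma(z,Q)=\min\Big\{\Big\|\sum_{i\in\mathcal I}\mu_i\nabla g_i(z)Q\Big\|_\infty+\sum_{i\in\mathcal I\setminus\{0\}}\mu_i|g_i(z)|:\ \mu\ge0,\ \sum_{i\in\mathcal I}\mu_i=1\Big\}.$$

Then run the procedure on (1), again starting from $z$, with

$$\tau=\theta(\rho),\qquad \rho=\rho_1(z)+\sigma(z,P_1).$$

From now on, $\hat z$ denotes the result of this second run, and $E(z)=\|z-\hat z\|$.

**Theorem 2.** *Suppose that the $g_i$ are convex and real analytic on $\Omega$, that $z_*$ solves (1) with flatness order $p$, and that the data are exact. Then there exist a neighborhood $\mathcal N$ of $z_*$ and a constant $\beta$ such that for every $z\in\mathcal N$, the point $\hat z$ is defined and*

$$|E(z)-\operatorname{dist}(z,S)|+\operatorname{dist}(\hat z,S)\le\beta\operatorname{dist}(z,S)^2. \tag{10}$$

*The computation uses $O((l+1)n^2(n+p))$ function values and directional derivatives of order at most $p$, together with $O(n)$ singular value decompositions, $O((l+1)n)$ linear programs, and one convex quadratic program. The constants in these counts are absolute.*

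*Proof.* We use the Łojasiewicz inequality [2, Theorem 6.4] in the following form. If $r\ge0$ is continuous and subanalytic on a closed ball, and its zero set $\mathcal Z$ there is nonempty, then $\operatorname{dist}(z,\mathcal Z)\le Cr(z)^\alpha$ on the ball for some $C,\alpha>0$.

Let $\mathcal F$ be the feasible set. Taking $r=\rho_1$, we obtain $\operatorname{dist}(z,\mathcal F)\le\theta(\rho_1(z))^3$ near $z_*$. Thus Theorem 1 applies to the first run. Its proof shows that $J_1=J(V)$ for a fixed subspace $V$ satisfying the hypothesis of Lemma 2(c) for the feasibility problem, and that

$$\|P_1-P_V\|=O(\operatorname{dist}(z,\mathcal F)^2)=O(\rho_1(z)^{2\alpha}). \tag{11}$$

The function $r(z)=\rho_1(z)+\sigma(z,P_V)$ is continuous and subanalytic on a closed ball about $z_*$. It vanishes exactly at the feasible points that satisfy the Fritz John conditions for minimizing $g_0$ on $z_*+V$ subject to $g_i\le0$, $i\notin J_1$. By Lemma 2(c), this convex problem has feasible set $\mathcal F$ and satisfies Slater's condition. Hence $r$ vanishes exactly on $S$.

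The Łojasiewicz inequality and (11) now give $\operatorname{dist}(z,S)=O(\rho^{\alpha'})$ for some $\alpha'>0$. Moreover, $\rho\to0$ as $z\to z_*$. Thus $\operatorname{dist}(z,S)\le\theta(\rho)^3$ and $\theta(\rho)\le\tau_0$ near $z_*$, and Theorem 1 yields (10).

Each pass solves $l+1$ linear programs and performs a bounded number of singular value decompositions. For each $g_i$, it uses $O(np)$ directional derivatives to find $m$, and $O(n^2)$ values and derivatives otherwise. The counts follow. □

## 4. Limits to error estimation

The merit function of [6] needs a single evaluation of first derivatives. We now show that nothing of comparable simplicity works for all degenerate problems.

The procedures in this section may choose their evaluations adaptively. We require only that each choice, and the output $E$, be a Borel function of $z$ and the earlier answers. The constants and the neighborhood in the definition of tightness may depend on the problem. A procedure whose work is bounded only near the solution is also covered, since it can be cut off when it exceeds the bound.

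A procedure has *type $(N,k)$* if it evaluates the objective and all its partial derivatives through order $k$ at no more than $N$ points. The next proof uses a resisting oracle, as in [15], together with a category argument to deal with the problem-dependent constants.

**Theorem 3.** *Let $N\ge1$, $k\ge0$, and $M=N(k+1)$, and let $p\ge5(M+2)^{N+2}$ be even. For every Borel procedure of type $(N,k)$, there is a convex polynomial on $\mathbf R^2$ with a unique unconstrained minimizer, of flatness order $p$, at which the procedure is not tight.*

*Proof.* We write $(x,y)$ for a point of $\mathbf R^2$, and we measure a polynomial by its largest coefficient in absolute value.

*A family of convex polynomials.* Set $L=2M+2$. Let $\mathcal P$ be spanned by the monomials

$$x^i\ \ (p\le i\le2p),\qquad y^j\ \ (2\le j\le2p),\qquad x^iy^j\ \ (0\le i\le L,\ 2\le j\le L).$$

Consider

$$F_0=x^p+x^{2p}+y^2+y^{2p}+\alpha(x^2+x^L)(y^2+y^L).$$

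The diagonal entries of its Hessian are at least

$$\begin{aligned}a_1&=x^{p-2}+x^{2p-2}+\alpha(1+x^{L-2})(y^2+y^L),\\ a_2&=1+y^{2p-2}+\alpha(x^2+x^L)(1+y^{L-2}).\end{aligned}$$

The off-diagonal entry is at most $\alpha L^2|xy|(1+x^{L-2})(1+y^{L-2})$ in absolute value. Its square is at most $a_1a_2/4$ when $\alpha>0$ is small. To see this, use $a_1a_2\ge x^{2p-2}(1+y^{2p-2})$ for $|x|\ge1$, and $a_1a_2\ge\alpha y^2(1+y^{2p-2})$ for $|x|\le1$.

Fix such an $\alpha$. The Hessian entries of each monomial spanning $\mathcal P$ are $O(a_1)$, $O(\sqrt{a_1a_2})$, and $O(a_2)$, respectively. Hence $\nabla^2F\succeq\frac14\operatorname{diag}(a_1,a_2)$ for all $F$ in an open neighborhood $\mathcal U$ of $F_0$ in $\mathcal P$.

Our family consists of the functions $f(x,y)=F(x-a,y-b)$, parametrized by $(a,b,F)\in\mathbf R^2\times\mathcal U$. Each is convex, with unique minimizer $(a,b)$ and flatness order $p$. Let $\mathcal Q$ be the translation invariant space spanned by $x^i$ and $y^j$ for $i,j\le2p$, and by $x^iy^j$ for $i,j\le L$. A polynomial $f$ equals $F(x-a,y-b)$ for some $F\in\mathcal P$ exactly when

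$$f\in\mathcal Q,\qquad f_y(x,b)\equiv0,\qquad (x-a)^p\ \text{ divides }\ f(x,b). \tag{12}$$

*Uniform constants.* Suppose that the procedure is tight for the whole family. For a positive integer $\gamma$, let $\mathcal G_\gamma$ be the set of parameters such that

$$\gamma^{-1}\|z-(a,b)\|\le E\le\gamma\|z-(a,b)\| \tag{13}$$

for all rational $z$ within $1/\gamma$ of $(a,b)$. These Borel sets cover the parameter space. By Baire's theorem, one of them, say $\mathcal G$, is comeager in a nonempty open set $X_0$. Choose $f_0\in X_0$ whose minimizer is rational, and take this minimizer as the input $z$.

Let $r>0$ be small, and set $u_0=r^2$ and $u_j=u_{j-1}^{M+2}$. The implied constants below do not depend on $r$ or on the evaluation points $(x_i,y_i)$.

We need a cutoff polynomial. Suppose that $b$ is bounded and has distance at least $u/2$ from the numbers $y_i$ under consideration, where $u\le1$. Define

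$$\omega_0(y)=\prod_i\Big(1+\frac{y-b}{b-y_i}\Big)^{k+1},\qquad\omega(y)=\omega_0(y)\big(1-\omega_0'(b)(y-b)\big).$$

Then $\omega(b)=1$, $\omega'(b)=0$, and $\omega$ has a zero of multiplicity at least $k+1$ at each $y_i$. Its degree is at most $M+1$, and $\omega=O(u^{-M-1})$.

*Answering the evaluations.* For $j=1,\dots,N$, we choose the $j$th answer and a function $f_j\in X_j$. Here $X_j$ consists of the members of $X_0$ that give the first $j$ answers and have $b\notin\{y_1,\dots,y_j\}$. We arrange that $\mathcal G$ is comeager in $X_j$, that the parameters of $f_j$ are within $O(r^2)$ of those of $f_0$, and that $f_j$ has $|b-y_i|\ge u_j$ for $i\le j$. A repeated evaluation requires no action, so we may assume that the points are distinct.

The first $j-1$ answers determine $(x_j,y_j)$. Let $f=f_{j-1}$ have minimizer $(a,b)$, and choose $b'$ with $|b'-b|=2u_j$ and $|b'-y_j|\ge2u_j$. Form $\omega$ for $b'$ and $y_1,\dots,y_{j-1}$, with $u=u_{j-1}$. Put $\psi(x,y)=f(x,y)-f(x,b)$ and

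$$\tilde f=f-\omega(y)\big(\psi(x,b')+\psi_y(x,b')(y-b')\big).$$

Then $\tilde f$ satisfies (12) at $(a,b')$ and gives the same first $j-1$ answers. Moreover, $\tilde f-f=O(u_ju_{j-1}^{-M-1})=O(r^2)$. Hence $\tilde f\in X_{j-1}$.

Polynomials $w$ of degree less than $M$ interpolate arbitrary derivatives through order $k$ at $N$ distinct points. By varying a member of the family by $(y-b)^2w$, we see that the first $j$ answers define a submersion wherever $b\notin\{y_1,\dots,y_j\}$. Thus $X_{j-1}$ is a manifold, and the $j$th answer is a submersion on its open subset where $b\ne y_j$.

Locally, a submersion is a coordinate projection. By the Kuratowski–Ulam theorem [11, Theorem 8.41], $\mathcal G$ is therefore comeager in the fiber over every answer outside a meager set. Since submersions are open maps, an arbitrarily small change of $\tilde f$ within $X_{j-1}$ gives such an answer. This defines $f_j$ and $X_j$.

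*Moving the minimizer.* Let $f=f_N$ have minimizer $(a,b)$, and put $s=x-a-r$. Let $c$ be the part of $f(x,b)$ of degree less than $p$ in $s$. Since $(s+r)^p$ divides $f(x,b)$, the coefficient of $s^j$ in $c$ is $O(r^{p-j})$.

Set $\varrho=r^{1/(2M)}$ and $t=s/\varrho$, and let $t_i$ correspond to $x_i$. As a polynomial in $t$, we have $c=O(r\varrho^{p-1})$. Define

$$\chi_1=\prod_{|t_i|\le1}(t-t_i)^{k+1},\qquad\chi_2=\prod_{|t_i|>1}(1-t/t_i)^{k+1}.$$

Divide to obtain $c=\chi_1c_1+U$, where $U$ has degree less than $M$. Let $c_2$ be the power series of $c_1/\chi_2$, truncated below degree $p$, and put $T=\chi_1\chi_2c_2$. Then $T+U\equiv c$ modulo $t^p$, and $T$ has degree less than $p+M$.

As polynomials in $t$, both $T$ and $U$ are $O(r\varrho^{p-1})$. Consequently, as polynomials in $x$,

$$T=O(r\varrho^{-M})=O(\sqrt r),\qquad U=O(r\varrho^{p-M}).$$

Form $\omega$ for $b$ and $y_1,\dots,y_N$, with $u=u_N$, and set

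$$\hat f=f-T(x)-U(x)\omega(y).$$

This polynomial satisfies (12) at $(a+r,b)$ and gives the same $N$ answers as $f$. Since $p-M\ge4M(M+1)(M+2)^N$, we have $\varrho^{p-M}\le u_N^{M+1}$. Hence $\hat f-f=O(\sqrt r)$, and $\hat f\in X_N$ for small $r$.

Finally, $\mathcal G$ is dense in $X_N$, so it has members in $X_N$ arbitrarily close to $f$ and to $\hat f$. The procedure returns the same $E$ for all of them. By (13), the former give $E=O(r^2)$, while the latter give $E\ge r/(2\gamma)$. This is a contradiction for small $r$. □

Without convexity, it may be necessary to read every coefficient of a constraint.

**Theorem 4.** *Let $p\ge4$ be even. For a form $\varphi$ of degree $p$ on $\mathbf R^n$, consider*

$$\text{minimize}\quad0\quad\text{subject to}\quad\varphi(x)\le0,\quad t^4-\|x\|^2\le0,\quad(x,t)\in\mathbf R^{n+1}. \tag{14}$$

*A Borel procedure that evaluates fewer than $\nu=\binom{n+p-1}{p}$ linear functionals of $\varphi$, such as values or directional derivatives, fails to be tight at the origin for some $\varphi$.*

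*Proof.* Take $z=(0,t)$ with $t>0$. If $\varphi$ is positive definite, then $S=\{0\}$ and $\operatorname{dist}(z,S)=t$. Otherwise $\varphi(v)\le0$ for some unit vector $v$. Then $(t^2v,t)\in S$, and $\operatorname{dist}(z,S)\le t^2$.

Suppose that the procedure is tight for every $\varphi$. For each $\varphi$, the test $E>t^{3/2}$ then decides positive definiteness correctly for all small $t$. Give the $\nu$ coefficients of $\varphi$ the standard Gaussian distribution. By dominated convergence, the probability that the test errs tends to zero as $t\downarrow0$.

By orthogonalizing the functionals and adding more if necessary, we may assume that exactly $\nu-1$ orthonormal functionals are evaluated. By induction on the evaluations, the conditional distribution of $\varphi$, given the answers, is the standard Gaussian on the line of forms consistent with them.

Choose a ball $\mathcal B$ of forms centered at $\|x\|^p$ such that the concentric ball of twice the radius consists of positive definite forms. Suppose that the line passes through $\varphi_0\in\mathcal B$ and has unit direction $\zeta$. It then contains a segment of fixed length consisting of positive definite forms. By equivalence of norms, $\max_{\|x\|=1}|\zeta(x)|$ is bounded away from zero. So, for one choice of sign and a fixed $s_0$, the forms $\varphi_0\pm s\zeta$ with $s_0\le s\le s_0+1$ take negative values.

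Both segments lie in a fixed bounded set, so each has conditional probability at least some $\kappa>0$. The test errs on one of them. Its error probability is therefore at least $\kappa\operatorname{Prob}(\mathcal B)$ for every $t$, a contradiction. □

For $p=n$, the number $\nu$ is at least $2^{n-1}$. For convex problems of the same size and degree, Theorem 2 uses $O(n^3)$ values and directional derivatives.

## 5. Applications

We return to the assumptions of Theorem 2. Since $\hat z$ is much closer to $S$ than $z$ is, the estimate also yields an algorithm.

**Corollary 1.** *Under the assumptions of Theorem 2, the iteration $z_{k+1}=\hat z_k$ converges Q-quadratically to a solution of (1) from every starting point sufficiently close to $z_*$.*

*Proof.* Let $e_k=\operatorname{dist}(z_k,S)$. While $z_k\in\mathcal N$ and $\beta e_k\le1/2$, inequality (10) gives $e_{k+1}\le\beta e_k^2\le e_k/2$ and $\|z_{k+1}-z_k\|\le2e_k$. The total displacement is at most $4e_0$. Hence the iterates remain in $\mathcal N$ and converge to some $z_\infty\in S$. Moreover,

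$$\|z_{k+1}-z_\infty\|\le4e_{k+1}\le4\beta\|z_k-z_\infty\|^2.$$

This completes the proof. □

Finally, suppose that the set $\mathcal M$ of Lagrange multipliers is nonempty. By convexity, it is the same at every solution. Write $g=(g_1,\dots,g_l)$ and $\mathcal L(z,\mu)=g_0(z)+\mu^{\mathsf T}g(z)$, and define the first-order residual

$$r(z,\mu)=\|\nabla_z\mathcal L(z,\mu)\|+\|\min\{\mu,-g(z)\}\|.$$

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $\mathcal M\ne\emptyset$. For $z$ near $z_*$ and $\mu$ in any fixed bounded set, $E(z)+r(z,\mu)$ lies between two positive multiples of $\operatorname{dist}(z,S)+\operatorname{dist}(\mu,\mathcal M)$.*

*Proof.* The residual is locally Lipschitz and vanishes on $S\times\mathcal M$. In view of (10), it suffices to prove that $\operatorname{dist}(\mu,\mathcal M)=O(\bar r)$, where $\bar r=r(\bar z,\mu)$ and $\bar z$ is the solution closest to $z$.

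Obtain $\mu'$ from $\mu$ by replacing each $\mu_i\le-g_i(\bar z)$ with zero. Then $\mu'\ge0$, and the quantities $\mu-\mu'$, $\mu'^{\mathsf T}g(\bar z)$, and $\nabla_z\mathcal L(\bar z,\mu')$ are all $O(\bar r)$. Apply Lemma 2 with $V=\mathbf R^n$. The existence of a multiplier implies $0\in J$, so

$$\sum_{i\notin J}\mu_i'\big(g_i(\bar z)+\nabla g_i(\bar z)v_0\big)=\mu'^{\mathsf T}g(\bar z)+\nabla_z\mathcal L(\bar z,\mu')v_0=O(\bar r).$$

The factors in parentheses are negative and bounded away from zero. Hence $\mu_i'=O(\bar r)$ for $i\notin J$. Replace these components by zero to obtain $\mu''$. By Lemma 2(b),

$$\mu''\ge0,\qquad\mu''^{\mathsf T}g(z_*)=0,\qquad\nabla_z\mathcal L(z_*,\mu'')=\nabla_z\mathcal L(\bar z,\mu'')=O(\bar r).$$

As in [6], Hoffman's bound [8] for the linear system defining $\mathcal M$ now gives $\operatorname{dist}(\mu'',\mathcal M)=O(\bar r)$. □

Thus, for convex analytic programs that have a multiplier, adding $E(z)$ to the first-order residual gives a two-sided estimate of the kind in [6], with no second-order condition.
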